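\documentclass[11pt, reqno]{amsart}

\usepackage{amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{step}{Step}

\DeclareMathOperator{\GCap}{Cap}
\DeclareMathOperator{\scap}{cap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\si}{\sigma}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[The survival exponent outside a high-dimensional cone]{On the survival exponent of Brownian motion outside a high-dimensional cone}
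\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Brownian motion in $\R^d$ avoids a closed cone $K$ up to time $t$ with a probability that decays like $t^{-p/2}$. We determine the exponent $p$ for every convex cone $K\neq\R^d$, up to multiplicative constants which depend neither on $K$ nor on $d$. The answer is an explicit function of three conic intrinsic volumes. For example, the exponent for a given particle never to take the lead among $N$ independent ones has order $(\log N)/N$. For any closed cone with $p\leq 1/2$, convex or not, we also show that the exponent of a random $k$-dimensional section, truncated at $1$, has mean $(1+O(1/k))p$, uniformly in $K$ and $d$. We deduce that for the chamber of a Weyl group $W$ with $N$ reflections, $p\sim\kappa N^2/|W|$ as $N\to\infty$, with the same constant $\kappa$ for all Weyl groups.
\end{abstract}

\maketitle

\section{Introduction and main results}
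\label{sec:intro}

Let $B(t)=(B_1(t),\ldots,B_d(t))$ record the positions of $d\geq2$ independent standard Brownian particles. How long does it take until they are all negative, until they appear in a prescribed order, or until a given one is ahead of the others? Each of these times has the form
\begin{equation*}
 \tau_K=\inf\{t\geq0: B(t)\in K\},
\end{equation*}
where $K$ is a convex cone. Throughout, a \emph{cone} is a closed set $K\ni0$ such that $tK=K$ for all $t>0$. Convexity is assumed only when stated.

Let $\la_1(K)$ be the smallest Dirichlet eigenvalue of $-\Delta_{\X^{d-1}}$ on $\X^{d-1}\setminus K$ (infinite if $K=\R^d$), and put
\begin{equation}
\label{eq:def_p}
 p(K)=\sqrt{\la_1(K)+\bigl(\tfrac d2-1\bigr)^2}-\bigl(\tfrac d2-1\bigr).
\end{equation}
When $\X^{d-1}\setminus K$ is connected and regular enough, $\PP_x(\tau_K>t)$ is equivalent to a multiple of $t^{-p(K)/2}$ as $t\to\infty$, see \cite{DB,BaSm}. The same exponent appears for random walks in \cite{DeWa}.

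The exponent is rarely explicit, and its behaviour for many particles has been studied in physics by approximating the cone or its boundary \cite{bA,BNKr}. Humbert and Raschel \cite{HuRa} proved for the orthant that
\begin{equation}
\label{eq:HR}
 c\,d\,2^{-d}\leq\la_1(\R_-^d)\leq C\,d^3\,2^{-d}.
\end{equation}
They observe that $2^{-d}$ is the solid angle of the orthant, but that no simple principle leads from this angle to the eigenvalue. They also ask about linear images of the orthant and, more broadly, about general cones of high dimension. Our main result says which geometric quantities govern the exponent, for all convex cones at once.

Let $\ga_d$ be the standard Gaussian measure and $\B$ the closed unit ball. For a convex cone $K\subset\R^d$, the conic Steiner formula \cite{McTr} states that
\begin{equation}
\label{eq:Steiner}
 \ga_d(K+r\B)=\sum_{j=0}^d w_j(K)\,\PP(\chi_j^2\leq r^2),\qquad r\geq0,
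\end{equation}
where $\chi^2_j$ is a chi-square variable with $j$ degrees of freedom. The weights $w_j=w_j(K)$ are non-negative and sum to $1$, and we set $w_j=0$ for $j>d$. They are the conic intrinsic volumes, indexed by codimension. Thus $w_0$ is the solid angle. If $K$ is polyhedral, $w_j$ is the sum, over the faces of codimension $j$, of the solid angle of the face times that of its normal cone. Define
\begin{equation*}
 \Psi(K)=\left(\int_0^1\frac{dr}{w_1+w_2r+w_3r^2}\right)^{-1},
\end{equation*}
which equals $0$ when $w_1=0$.

\begin{thm}
\label{thm:main}
There are universal constants $c,C>0$ such that, for every $d\geq2$ and every convex cone $K\neq\R^d$,
\begin{equation*}
 c\,\Psi(K)\leq p(K)\leq C\,\Psi(K).
\end{equation*}
\end{thm}

The cone need not be symmetric, smooth or polyhedral, and its interior may be empty. In examples one can often use
\begin{equation}
\label{eq:Psi}
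 \tfrac2\pi\sqrt{w_1w_3}\leq\Psi(K)\leq 2w_1+w_2+2\sqrt{w_1w_3}.
\end{equation}
For the first inequality, drop $w_2$ and integrate over $(0,\infty)$. For the second, integrate only over $r\leq\min(1,\sqrt{w_1/w_3})$. The orthant has $w_j=\binom dj2^{-d}$, so its exponent has order $d^22^{-d}$, and it is the upper bound in \eqref{eq:HR} that has the correct order.

Changing the variances of the particles leaves the orthant, hence the exponent, unchanged. Correlations have a drastic effect: for the following linear images of the orthant, the decay in $d$ is only polynomial.

\begin{cor}
\label{cor:corr}
Fix $\rho\in(0,1)$ and consider $d$ standard Brownian particles with pairwise correlation $\rho$. As $d\to\infty$, the exponent $p$ of the first time they are all non-positive satisfies, with constants depending only on $\rho$,
\begin{equation*}
 p\asymp d^{\,1-1/\rho}(\log d)^{1/(2\rho)}.
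\end{equation*}
\end{cor}

The value $\rho=\frac12$ corresponds to the differences $B_i-B_0$ of $d+1$ independent particles. This is the \emph{laggard problem}, and Corollary~\ref{cor:corr} proves the order $(\log d)/d$ predicted by ben-Avraham, Johnson, Monaco, Krapivsky and Redner \cite[Eq.~(11)]{bA}.

The joint regime $d,t\to\infty$ is another question raised in \cite{HuRa}. For Gaussian initial positions, Theorem~\ref{thm:main} and a classical spectral argument (compare \cite{AlBr}) give bounds valid at all times.

\begin{cor}
\label{cor:joint}
There are universal constants $c,C>0$ such that, if $K\neq\R^d$ is a convex cone and $B(0)$ has law $\ga_d$, then for all $t\geq0$,
\begin{equation*}
 \bigl(1-C\Psi(K)\bigr)(1+t)^{-C\Psi(K)}\leq\PP(\tau_K>t)\leq(1+t)^{-c\Psi(K)}.
\end{equation*}
\end{cor}

To pass from orders of magnitude to equivalents, we reduce the problem to a bounded dimension. Let $\Ga$ be a $d\times k$ matrix with independent standard Gaussian entries, and define the random section
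\begin{equation*}
 K_\Ga=\{y\in\R^k:\Ga y\in K\}.
\end{equation*}
In other words, the $d$ particles are replaced by $d$ random combinations of only $k$ Brownian motions. We write $\bar p=\min(p,1)$.

\begin{thm}
\label{thm:sections}
Let $K\subset\R^d$ be a cone, not necessarily convex, with $p(K)\leq\frac12$. For every $k\geq4$,
\begin{equation*}
 \bigl|\E\,\bar p(K_\Ga)-p(K)\bigr|\leq\frac{48}{k-3}\,p(K).
\end{equation*}
\end{thm}

The error is relative, so the statement remains useful when $p(K)$ is exponentially small. We apply it to Weyl groups, that is, finite crystallographic reflection groups, possibly reducible.

\begin{thm}
\label{thm:Weyl}
There is a constant $\kappa\in(0,\infty)$ such that, along any sequence of Weyl groups $W$ whose number $N$ of reflections tends to infinity, a closed chamber $K$ of $W$ satisfies
\begin{equation*}
 p(K)\sim\kappa\,\frac{N^2}{|W|}.
\end{equation*}
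\end{thm}

The constant is given by \eqref{eq:kappa} below, in terms of Poisson hyperplane tessellations. The groups of sign changes and of permutations give
\begin{equation*}
 p(\R_-^d)\sim\kappa\,\frac{d^2}{2^d}
 \qquad\text{and}\qquad
 p\bigl(\{x_1\leq\cdots\leq x_d\}\bigr)\sim\frac\kappa4\,\frac{d^4}{d!}.
\end{equation*}

Let us indicate where the methods come from. The lower bound in Theorem~\ref{thm:main} rests on a dimension-free estimate, \eqref{eq:return} below, of the probability that the Ornstein--Uhlenbeck process returns to a convex cone. The upper bound uses test functions of the distance to the cone, as in P\'olya and Szeg\H o \cite{PoSz}, after a reduction to dimension $4$. Integral-geometric inequalities for capacities go back to Mattila \cite{Ma81,Ma83}. The substitution $x=\Ga y/|y|$ was used by Ghazi, Kamath and Raghavendra \cite{GKR} to preserve noise stability up to an additive error, and the angles of Gaussian images of convex cones are computed in \cite{GKZ}. The convergence of cones cut out by independent hyperplanes to a Poisson cell is the subject of \cite{KTT}.

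We end with three questions that we do not settle. The first is whether $\kappa$ has a closed form. The second is to find an equivalent in Corollary~\ref{cor:corr}, and so to test the constant proposed in \cite{bA}. The third is to find an analogue of Theorem~\ref{thm:main} for Brownian motion staying \emph{inside} a convex cone, where the exponent is typically large.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

In this section $c$ and $C$ are positive universal constants, which may change from line to line. Let $L=\Delta-x\cdot\nabla$ be the Ornstein--Uhlenbeck operator, $P_t=e^{tL}$, and $\cE(f)=\int|\nabla f|^2d\ga_d$. Norms and scalar products of functions are those of $L^2$ unless indicated. The Sobolev space $H=H^1(\ga_d)$ has norm $\|f\|_H^2=\cE(f)+\|f\|^2$, and $H_K$ is the closure of $C_c^\infty(\R^d\setminus K)$ in $H$. For a cone $K\neq\R^d$,
\begin{equation}
\label{eq:Rayleigh}
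 p(K)=\min\bigl\{\cE(f): f\in H_K,\ \|f\|=1\bigr\}.
\end{equation}
Indeed, the angular part of $\cE(f)$ is at least $\la_1\int f^2|x|^{-2}d\ga_d$, and the resulting radial operator has the positive eigenfunction $r^p$, with eigenvalue $p$. The minimum is attained at
\begin{equation}
\label{eq:u}
 u(x)=|x|^p\,m(x/|x|),
\end{equation}
where $m\geq0$ is a principal eigenfunction on the sphere, normalized so that $\|u\|=1$.

We give $\X=\X^{k-1}$ its uniform probability measure, the operator $A=\frac1{k-1}\Delta_{\X}$, the form $\cE_k(F)=\frac1{k-1}\int_{\X}|\nabla F|^2$ and the norm $\|F\|_{H^1}^2=\cE_k(F)+\|F\|^2$. Both $-L$ and $-A$ have spectral gap $1$. For a cone $D\subset\R^k$ with $k\geq3$, put $\mu(D)=\la_1(D)/(k-1)$ and $\bar\mu=\min(\mu,1)$. As $\la_1=p(p+k-2)$,
\begin{equation}
\label{eq:mu_p}
 \bar\mu(D)\leq\bar p(D)\leq\tfrac{k-1}{k-2}\,\bar\mu(D).
\end{equation}
Finally, we use the capacities
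\begin{equation*}
 \GCap(K)=\inf_{f\in H_K}\|1-f\|_H^2,\qquad
 \scap(D)=\inf_{F\in H_0^1(\X\setminus D)}\|1-F\|_{H^1}^2.
\end{equation*}
They satisfy
\begin{equation}
\label{eq:cap_p}
 \tfrac12\bar p(K)\leq\GCap(K)\leq2\bar p(K),\qquad
 \tfrac12\bar\mu(D)\leq\scap(D)\leq2\bar\mu(D).
\end{equation}
To see this, note that $\|1-f\|_H^2\geq p\|f\|^2+(1-\|f\|)^2\geq p/(1+p)$ for $f\in H_K$. Conversely, $\GCap(K)\leq1$. If $p<1$, the Poincar\'e inequality shows that $a=\int u\,d\ga_d$ satisfies $a^2\geq1-p$, so $\|1-au\|_H^2=1-a^2(1-p)\leq2p$. The proof on the sphere is identical.

\subsection{A preliminary lemma}

The upper bound relies on the following lemma, whose proof is postponed to Section~\ref{sec:lemma}. Let $\HH$ be the Hilbert space of functions $F(\Ga,\theta)$, $\theta\in\X$, with norm $\|F\|_{\HH}^2=\E\|F(\Ga,\cdot)\|_{H^1}^2$. Let $\HH_K$ be the closed subspace where $F(\Ga,\cdot)\in H^1_0(\X\setminus K_\Ga)$ almost surely. If $\theta$ is uniform on $\X$ and independent of $\Ga$, then $\Ga\theta$ has law $\ga_d$. Define
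\begin{equation*}
 Tf(\Ga,\theta)=f(\Ga\theta),\qquad \Pi F(x)=\E\bigl[F(\Ga,\theta)\bigm|\Ga\theta=x\bigr].
\end{equation*}
These operators are adjoint in $L^2$ and preserve constants, and $\Pi T$ is the identity.

\begin{lem}
\label{lem:sections}
Let $K\subset\R^d$ be any cone, $k\geq4$ and $c_k=\frac{k-1}{k-3}$.
\begin{enumerate}
\item[(i)] $T$ is an isometry from $H$ into $\HH$, and $T(H_K)\subset\HH_K$.
\item[(ii)] $\|\Pi F\|_H^2\leq c_k\|F\|_{\HH}^2$ for all $F\in\HH$, and $\Pi(\HH_K)\subset H_K$.
\item[(iii)] $\E\scap(K_\Ga)\leq\GCap(K)\leq c_k\,\E\scap(K_\Ga)$.
\end{enumerate}
\end{lem}

Since $c_k\leq3$, part (iii), \eqref{eq:mu_p} and \eqref{eq:cap_p} give, for every cone and every $k\geq 4$,
\begin{equation}
\label{eq:rough}
 \bar p(K)\leq12\,\E\,\bar p(K_\Ga)\qquad\text{and}\qquad\E\,\bar\mu(K_\Ga)\leq4\,\bar p(K).
\end{equation}

\subsection{The lower bound}

Let $K$ be a convex cone and $V(r)=\ga_d(K+r\B)$. If $K$ is a hyperplane, then $p=\Psi=1$, and every other proper subspace has $\Psi=0$. We may therefore assume that $K$ is not a subspace. We shall prove that
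\begin{equation}
\label{eq:lower}
 \frac1{\GCap(K)}\leq C\int_0^1\frac{r\,dr}{V(r)}.
\end{equation}
By \eqref{eq:Steiner}, $V(r)\geq c(w_1r+w_2r^2+w_3r^3)$ for $r\leq1$. Hence \eqref{eq:lower} and \eqref{eq:cap_p} imply $p(K)\geq c\Psi(K)$.

It suffices to treat cones with non-empty interior. Indeed, let $\phi$ be a non-zero linear form on the span of $K$ which is non-negative on $K$. The convex cones
\begin{equation*}
 K^\epsilon=\{y+z: y\in K,\ z\perp K,\ |z|\leq\epsilon\phi(y)\}
\end{equation*}
have non-empty interior and decrease to $K$ as $\epsilon\to0$. Their functions $V$ dominate that of $K$. Moreover $\GCap(K^\epsilon)\to\GCap(K)$, because a compact set disjoint from $K$ is disjoint from $K^\epsilon$ for small $\epsilon$.

Assume then that $\ga_d(K)>0$. Set $\nu=\mathbf 1_K/\ga_d(K)$ and $I(t)=\langle\nu,P_t\nu\rangle$. Any $f\in H_K$ satisfies $\langle\nu,1-f\rangle=1$, so the Cauchy--Schwarz inequality gives
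\begin{equation}
\label{eq:energy}
 \frac1{\GCap(K)}\leq\langle\nu,(1-L)^{-1}\nu\rangle=\int_0^\infty e^{-t}I(t)\,dt.
\end{equation}
Fix $t>0$, and put $s=\sqrt{\tanh(t/2)}$ and $r=r(t)=s/16$. If $X$ and $X'$ are independent with law $\ga_d$, the vectors $X\pm sX'$ have correlation $e^{-t}$. Since $K$ is a cone,
\begin{equation*}
 \ga_d(K)^2I(t)=M:=\int g\,d\ga_d,\qquad g(z)=\ga_d\{x: x+sz\in K,\ x-sz\in K\}.
\end{equation*}
Here $M>0$. The function $g$ is even, and it is log-concave because marginals of log-concave functions are log-concave \cite{Pr}. So $\pi=M^{-1}g\,\ga_d$ is an even log-concave probability measure. Let $\Sigma$ be its covariance matrix, with eigenvalues $0<\si_1^2\leq\cdots\leq\si_d^2$. Let $\ell\geq0$ be the number of indices such that $\si_i\leq\frac14$, and let $E$ be the span of the corresponding eigenvectors. We estimate from both sides the measure of
\begin{equation*}
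 K'=K+8r\,\Sigma^{1/2}\B.
\end{equation*}

\begin{step}
\label{step:PL}
We have $\ga_d(K')\leq I(t)^{-1}e^{\ell/2}\si_1\cdots\si_\ell$.
\end{step}

\begin{proof}
Let $z_1,z_2,\ldots$ be independent with law $\pi$. Set $\mathcal Z_n=\frac1n\sum_{i\leq n}[-z_i,z_i]$ and $A_i=\{x:x\pm sz_i\in K\}$. If $y\in K$, $x_i\in A_i$ and $|t_i|\leq1$, then
\begin{equation*}
 \frac12\Bigl(y+\frac sn\sum_i t_iz_i\Bigr)+\frac1{2n}\sum_i x_i=\frac y2+\frac1{2n}\sum_i(x_i+st_iz_i)\in K.
\end{equation*}
The log-concavity of $\ga_d$ therefore gives
\begin{equation}
\label{eq:PL}
 \ga_d(K+s\mathcal Z_n)\prod_{i=1}^n g(z_i)^{1/n}\leq\ga_d(K)^2.
\end{equation}
By the law of large numbers, the support function of $\mathcal Z_n$ converges almost surely, uniformly on the unit sphere, to $v\mapsto\int|\langle z,v\rangle|\,d\pi(z)$. A non-negative variable $\xi$ with a log-concave density satisfies $\E\xi^2\leq2(\E\xi)^2$, see \cite{BMP}. The limit is thus at least $|\Sigma^{1/2}v|/\sqrt2$. For large $n$ we get $\mathcal Z_n\supset\frac12\Sigma^{1/2}\B$, and so $K+s\mathcal Z_n\supset K'$.

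The product in \eqref{eq:PL} tends to $\exp\int\log g\,d\pi=Me^{\mathcal H}$, where $\mathcal H\in[0,\log(1/M)]$ is the relative entropy of $\pi$ with respect to $\ga_d$. Hence $\ga_d(K')\leq e^{-\mathcal H}/I(t)$. Gaussian measures maximize entropy for a given covariance, so
\begin{equation*}
 e^{-\mathcal H}\leq\prod_{i=1}^d\si_i\,e^{(1-\si_i^2)/2}.
\end{equation*}
Every factor is at most $1$, and we keep only the first $\ell$ of them.
\end{proof}

\begin{step}
For all $t>0$, with $r=r(t)$,
\begin{equation}
\label{eq:return}
 I(t)\leq\frac1{V(r)}\exp\Bigl(2r\sqrt{2\log(1/V(r))}+2r^2\Bigr).
\end{equation}
\end{step}

\begin{proof}
Write $x_E$ for the orthogonal projection of $x$ on $E$, and $\B_E=\B\cap E$. Let $x=y+z$ with $y\in K$ and $|z|\leq r$. By definition of $E$, we have $z-z_E\in4r\Sigma^{1/2}\B$. Consequently $x-v\in K'$ for every $v$ in the ellipsoid $z_E+4r\Sigma^{1/2}\B_E$. This ellipsoid lies in $2r\B_E$ and fills a fraction $2^\ell\si_1\cdots\si_\ell$ of it. Now average the identity
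\begin{equation*}
 \ga_d(K')=\int\mathbf 1_{K'}(x-v)\,e^{\langle x,v\rangle-|v|^2/2}\,d\ga_d(x)
\end{equation*}
over $v$ uniform in $2r\B_E$ (take $v=0$ if $\ell=0$). We obtain
\begin{equation}
\label{eq:cover}
 \ga_d(K')\geq2^\ell\si_1\cdots\si_\ell\int_{K+r\B}e^{-2r|x_E|-2r^2}\,d\ga_d(x).
\end{equation}
The function $|x_E|$ is $1$-Lipschitz with mean at most $\sqrt\ell$. By Gaussian concentration, $\int e^{b|x_E|}d\ga_d\leq e^{b\sqrt\ell+b^2/2}$ for $b>0$. Applying Jensen's inequality and optimizing in $b$, we find that the mean of $|x_E|$ under $\ga_d$ conditioned on $K+r\B$ is at most $\sqrt\ell+\sqrt{2\log(1/V(r))}$. By Jensen's inequality again, the integral in \eqref{eq:cover} is at least
\begin{equation*}
 V(r)\exp\Bigl(-2r\sqrt\ell-2r\sqrt{2\log(1/V(r))}-2r^2\Bigr).
\end{equation*}
Compare this with Step~\ref{step:PL}. The products $\si_1\cdots\si_\ell$ cancel. Since $r\leq\frac1{16}$, we also have $e^{\ell/2+2r\sqrt\ell}\leq e^{5\ell/8}\leq2^\ell$, and \eqref{eq:return} follows.
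\end{proof}

\begin{step}
The inequality \eqref{eq:lower} holds.
\end{step}

\begin{proof}
Let $t_*$ be the largest number in $(0,1]$ such that $r(t)^2\log(1/V(r(t)))\leq1$ for all $t\leq t_*$. It exists because $V$ is continuous and $V\geq\ga_d(K)>0$. By \eqref{eq:return},
\begin{equation}
\label{eq:small_t}
 I(t)\leq e^3/V(r(t)),\qquad0<t\leq t_*.
\end{equation}
Put $J=e^3/V(r(t_*))$. Then $\log J\geq1/t_*$. This is clear if $t_*=1$, and otherwise $\log J\geq r(t_*)^{-2}\geq1/t_*$.

For later times we use Nelson's inequality $\|P_{t/2}f\|_2\leq\|f\|_{1+e^{-t}}$, see \cite{BGL}. We apply it to $f=P_{t_*/2}\nu$, for which $\|f\|_1=1$ and $\|f\|_2^2\leq J$. H\"older's inequality then gives
\begin{equation*}
 I(t_*+t)=\|P_{t/2}f\|_2^2\leq J^{1-\tanh(t/2)}.
\end{equation*}
Since $\tanh(t/2)\geq c\min(t,1)$ and $V$ is non-decreasing,
\begin{equation*}
 \int_{t_*}^\infty e^{-t}I(t)\,dt\leq\frac{CJ}{\log J}\leq Ct_*J\leq C\int_0^{t_*}\frac{dt}{V(r(t))}.
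\end{equation*}
With \eqref{eq:energy} and \eqref{eq:small_t}, this bounds $1/\GCap(K)$ by $C\int_0^1dt/V(r(t))$. The change of variable $r=r(t)$, for which $dt\leq Cr\,dr$ when $t\leq1$, completes the proof.
\end{proof}

\subsection{The upper bound}

By \eqref{eq:Steiner} and \eqref{eq:Rayleigh}, replacing $K$ with $K\times\R^2$ changes neither the $w_j$ nor $p$. We may thus assume $d\geq4$, and we take $k=4$. As $K$ lies in a half-space, $p(K)\leq1$ and $w_0\leq\frac12$. By \eqref{eq:rough} and \eqref{eq:cap_p},
\begin{equation}
\label{eq:to4}
 p(K)\leq24\,\E\GCap(K_\Ga),
\end{equation}
where the capacity on the right is taken in $(\R^4,\ga_4)$.

Let $\phi$ be a Lipschitz function with $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. We claim that every convex cone $D\subset\R^4$, with weights $w_j'=w_j(D)$, satisfies
\begin{equation}
\label{eq:dim4}
 \GCap(D)\leq w_0'+2\int_0^1(\phi'^2+\phi^2)\,(w_0'+w_1'+w_2'r+w_3'r^2)\,dr.
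\end{equation}
If $D=\{0\}$, the capacity is zero. Otherwise take the test function $f=1-\phi(\dist(\cdot,D))\in H_D$. By \eqref{eq:Steiner}, the law of $\dist(\cdot,D)$ under $\ga_4$ consists of an atom $w_0'$ at $0$ and a density bounded by $\sum_{j=1}^4w_j'r^{j-1}$. Now $w_4'$ is the solid angle of the polar cone, which lies in a half-space. So $w_4'\leq\frac12\leq w_0'+w_1'+w_2'+w_3'$, and \eqref{eq:dim4} follows.

We next bound the mean weights of $K_\Ga$. For a convex cone $D\subset\R^n$ and $0\leq j<n$, let $a_j(D)$ be the probability that a uniform random subspace of dimension $j+1$ meets $D\setminus\{0\}$. The conic Crofton formula \cite[Eq.~(20)]{GKZ} says that $a_j=2(w_j+w_{j-2}+\cdots)$ if $D$ is not a subspace. If $D$ is a subspace, then $a_j=w_0+\cdots+w_j$. In both cases,
\begin{equation*}
 w_j(D)\leq a_j(D)\leq2\bigl(w_0(D)+\cdots+w_j(D)\bigr).
\end{equation*}
The matrix $\Ga$ is almost surely injective, and it maps each subspace of $\R^4$ onto a uniform random subspace of $\R^d$. Hence $\E\,a_j(K_\Ga)=a_j(K)$, and
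\begin{equation}
\label{eq:mean_w}
 \E\,w_j(K_\Ga)\leq2(w_0+\cdots+w_j),\qquad 0\leq j\leq3.
\end{equation}
Furthermore $w_0\leq w_1$. Indeed, \eqref{eq:Steiner} gives $V'(0)=\sqrt{2/\pi}\,w_1$, while the Gaussian isoperimetric inequality \cite{BGL} gives $V'(0)\geq\sqrt{2/\pi}\,\min(w_0,1-w_0)$.

Let $\epsilon>0$ and $\psi(r)=\epsilon+w_1+w_2r+w_3r^2$. Combining \eqref{eq:to4}, \eqref{eq:dim4} and \eqref{eq:mean_w}, we get
\begin{equation*}
 p(K)\leq Cw_1+C\int_0^1(\phi'^2+\phi^2)\,\psi\,dr.
\end{equation*}
Since $\phi(r)^2\leq\int_r^1\phi'^2$ and $\psi$ is non-decreasing, $\int_0^1\phi^2\psi\leq\int_0^1\phi'^2\psi$. For the choice $\phi(r)=\int_r^1\psi^{-1}\big/\int_0^1\psi^{-1}$, the last integral equals $(\int_0^1\psi^{-1})^{-1}$. We let $\epsilon\to0$ and use $w_1\leq\Psi(K)$ to conclude that $p(K)\leq C\Psi(K)$.

\subsection{Proof of Lemma~\ref{lem:sections}}
\label{sec:lemma}

Fix $\theta\in\X$ and an orthonormal basis $\eta_1,\ldots,\eta_{k-1}$ of $\theta^\perp$. The vectors $\Ga\theta,\Ga\eta_1,\ldots,\Ga\eta_{k-1}$ are independent with law $\ga_d$. For $f\in C_c^\infty(\R^d)$ it follows that
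\begin{equation*}
 \E|\nabla_{\X}Tf(\Ga,\theta)|^2=\sum_{j=1}^{k-1}\E\langle\nabla f(\Ga\theta),\Ga\eta_j\rangle^2=(k-1)\,\cE(f).
\end{equation*}
Both assertions of (i) follow by density.

For (ii), let $f=\sum_{n\geq0}f_n$ be the Hermite expansion of $f\in L^2(\ga_d)$, with $Lf_n=-nf_n$. Mehler's formula gives
\begin{equation}
\label{eq:Mehler}
 \E\bigl[f(\Ga\theta)f(\Ga\theta')\bigr]=\sum_{n\geq0}\|f_n\|^2\langle\theta,\theta'\rangle^n.
\end{equation}
The resolvent $(1-A)^{-1}$ is a rotation-invariant Markov kernel. Therefore
\begin{equation*}
 \E\langle Tf,(1-A)^{-1}Tf\rangle=\sum_{n\geq0}q_n\|f_n\|^2,
\end{equation*}
where $q_n$ is the value of $(1-A)^{-1}\theta_1^n$ at the point $e_1=(1,0,\ldots,0)$. We have $q_0=1$ and $q_1=\frac12$. For $n\geq2$, put $b_n=\frac{n(n-1)}{k-1}$. Then $(1-A)\theta_1^n=(n+1+b_n)\theta_1^n-b_n\theta_1^{n-2}$, so that
\begin{equation*}
 (n+1+b_n)\,q_n=1+b_nq_{n-2}.
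\end{equation*}
We claim that $q_n\leq c_k/(n+1)$ for all $n$. If this holds at rank $n-2$, then
\begin{equation*}
 (n+1+b_n)\Bigl(q_n-\frac{c_k}{n+1}\Bigr)\leq1-c_k+\frac{c_k}{k-1}\cdot\frac{2n}{n+1}\leq1-c_k+\frac{2c_k}{k-1}=0,
\end{equation*}
which proves the claim by induction. For $F\in\HH$, the Cauchy--Schwarz inequality now yields
\begin{equation*}
 \langle\Pi F,f\rangle^2=\bigl(\E\langle F,Tf\rangle\bigr)^2\leq c_k\,\|F\|_{\HH}^2\,\langle f,(1-L)^{-1}f\rangle.
\end{equation*}
By duality, $\Pi F\in H$ and $\|\Pi F\|_H^2\leq c_k\|F\|_{\HH}^2$.

It remains to check the boundary condition. The set $\mathcal O=\{(\Ga,\theta):\Ga\theta\notin K\}$ is open. Choose a sequence $(\varphi_i)$ which is dense in $C_c^\infty(\mathcal O)$ for the $C^1$ norm. For each $\Ga$, every function in $C_c^\infty(\X\setminus K_\Ga)$ extends to an element of $C_c^\infty(\mathcal O)$. So the functions $\varphi_i(\Ga,\cdot)$ are dense in $H_0^1(\X\setminus K_\Ga)$. In particular, $\scap(K_\Ga)$ and $\mu(K_\Ga)$ are measurable.

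If $F\in\HH_K$ is orthogonal to $\chi(\Ga)\varphi_i$ for all $i$ and all smooth $\chi$, then almost surely $F(\Ga,\cdot)$ is orthogonal to every $\varphi_i(\Ga,\cdot)$, whence $F=0$. Thus $C_c^\infty(\mathcal O)$ is dense in $\HH_K$. For $F\in C_c^\infty(\mathcal O)$, the function $\Pi F\in H$ vanishes outside the image of the support of $F$ under $(\Ga,\theta)\mapsto\Ga\theta$. This image is a compact subset of $\R^d\setminus K$, so $\Pi F\in H_K$. This proves (ii).

Finally, selecting for each $\Ga$ the first $\varphi_i$ which is optimal up to $\epsilon$ shows that
\begin{equation*}
 \E\scap(K_\Ga)=\inf_{F\in\HH_K}\|1-F\|_{\HH}^2.
\end{equation*}
Hence (iii) follows from (i) and (ii). The proofs of Lemma~\ref{lem:sections} and Theorem~\ref{thm:main} are complete.

\section{Proofs of the corollaries}

\subsection{Proof of Corollary~\ref{cor:corr}}

The relevant cone is $K=\{x:\langle n_i,x\rangle\leq0\text{ for all }i\leq d\}$, where the $n_i$ are unit vectors with pairwise scalar product $\rho$. Put $a=1/\rho-1$. Let $\xi_0,\xi_1,\ldots$ be independent standard Gaussian variables, with tail function $\overline\Phi$. The variables $\sqrt{1-\rho}\,\xi_i-\sqrt\rho\,\xi_0$ have correlation $\rho$, so the solid angle of $K$ is
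\begin{equation*}
 Q_d(a)=\E\,\overline\Phi\bigl(\sqrt a\,\max(\xi_1,\ldots,\xi_d)\bigr).
\end{equation*}
The estimate $\overline\Phi(x)\asymp(1+x)^{-1}e^{-x^2/2}$ for $x\geq0$ implies
\begin{equation*}
 \overline\Phi\bigl(\sqrt a\,\overline\Phi^{-1}(v)\bigr)\asymp v^a\bigl(1+\log(1/v)\bigr)^{(a-1)/2},\qquad 0<v<1.
\end{equation*}
Since $\overline\Phi(\max_i\xi_i)$ has density $d(1-v)^{d-1}$, we get $Q_d(a)\asymp d^{-a}(\log d)^{(a-1)/2}$.

Projecting the remaining normals on the orthogonal complement of one of them, and normalizing, changes $\rho$ into $\rho/(1+\rho)$, that is, $a$ into $a+1$. Each of the $\binom dj$ faces of codimension $j$ therefore has solid angle $Q_{d-j}(a+j)$. The angle of its normal cone is positive and depends only on $j$ and $\rho$. For $j=1,2,3$ this gives
\begin{equation*}
 w_j\asymp d^{-a}(\log d)^{(a+j-1)/2}.
\end{equation*}
By Theorem~\ref{thm:main} and \eqref{eq:Psi}, $p\asymp d^{-a}(\log d)^{(a+1)/2}$, as announced.

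\subsection{Proof of Corollary~\ref{cor:joint}}

The process $e^{-s}B(e^{2s}-1)$ is stationary with generator $L$, and $K$ is invariant under dilations. Thus $\PP(\tau_K>t)=\langle1,P^K_s1\rangle$, where $e^{2s}=1+t$ and $P^K$ is the semigroup killed on $K$. By \eqref{eq:Rayleigh} and the spectral theorem, this quantity lies between $\langle1,u\rangle^2e^{-ps}$ and $e^{-ps}$. We saw in the proof of \eqref{eq:cap_p} that $\langle1,u\rangle^2\geq1-p$. It remains to apply Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:sections}}
\setcounter{step}{0}

Let $p=p(K)\leq\frac12$ and let $u$ be the function \eqref{eq:u}. We show that $U=Tu\in\HH_K$ is an approximate eigenfunction of the section. Let $\mu_1\leq\mu_2\leq\cdots$ be the Dirichlet eigenvalues of $-A$ on $\X\setminus K_\Ga$, with orthonormal eigenfunctions $\phi_j$. The min-max principle gives $\mu_2\geq1$. Write
\begin{equation*}
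 U(\Ga,\cdot)=\sum_ju_j\phi_j,\qquad Q=\sum_ju_j^2,\qquad\bar\mu=\bar\mu(K_\Ga).
\end{equation*}
If $K_\Ga=\R^k$, the sums are empty and $\bar\mu=1$. By Lemma~\ref{lem:sections}(i), $\E Q=1$ and $\E\,\cE_k(U)=p$.

\begin{step}
\label{step:residual}
The variable $S=\sum_j\frac{(\mu_j-p)^2}{1+\mu_j}u_j^2$ satisfies $\E S\leq\frac{4p}{k-3}$.
\end{step}

\begin{proof}
Let $v=u-\int u\,d\ga_d$. The Poincar\'e inequality gives $\|v\|_H^2\leq2p$. Define $v^\sharp\in\HH$ by $\langle v^\sharp,F\rangle_{\HH}=\langle v,\Pi F\rangle_H$ for all $F\in\HH$. By Lemma~\ref{lem:sections}, $\|v^\sharp\|_{\HH}^2\leq c_k\|v\|_H^2$ and $\langle v^\sharp,Tv\rangle_{\HH}=\|Tv\|_{\HH}^2=\|v\|_H^2$. So $R=Tv-v^\sharp$ satisfies
\begin{equation*}
 \|R\|_{\HH}^2\leq(c_k-1)\|v\|_H^2\leq\frac{4p}{k-3}.
\end{equation*}
If $F\in\HH_K$, then $\Pi F\in H_K$, and hence $p\,\E\langle U,F\rangle=p\langle u,\Pi F\rangle=\cE(u,\Pi F)$. It follows that
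\begin{equation*}
 \E\bigl[\cE_k(U,F)-p\langle U,F\rangle\bigr]=\E\,\cE_k(Tv,F)-\cE(v,\Pi F)=\langle R,F\rangle_{\HH}.
\end{equation*}
Take $F=\chi(\Ga)\varphi_i$, as in Section~\ref{sec:lemma}. We find that almost surely $\cE_k(U,\phi)-p\langle U,\phi\rangle=\langle R,\phi\rangle_{H^1}$ for all $\phi\in H_0^1(\X\setminus K_\Ga)$. In particular, $(\mu_j-p)u_j=\langle R,\phi_j\rangle_{H^1}$. The functions $\phi_j/\sqrt{1+\mu_j}$ are orthonormal in $H^1$, so Bessel's inequality gives $S\leq\|R(\Ga,\cdot)\|_{H^1}^2$.
\end{proof}

\begin{step}
\label{step:norm}
We have $\E(Q-1)^2\leq4p/k$.
\end{step}

\begin{proof}
For independent uniform points of $\X$ and $n\geq1$, the mean of $\langle\theta,\theta'\rangle^n$ is at most $1/k$. Thus \eqref{eq:Mehler}, applied to $u^2$, gives $\E(Q-1)^2\leq\Var(u^2)/k$. The eigenfunction $m$ in \eqref{eq:u} is bounded, so $u^2\in H$ and $u^3\in H_K$. By the Poincar\'e inequality,
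\begin{equation*}
 \Var(u^2)\leq4\int u^2|\nabla u|^2d\ga_d=\tfrac43\,\cE(u,u^3)=\tfrac43\,p\bigl(1+\Var(u^2)\bigr).
\end{equation*}
As $p\leq\frac12$, this implies $\Var(u^2)\leq4p$.
\end{proof}

\begin{step}
End of the proof.
\end{step}

\begin{proof}
We have $\cE_k(U)-\bar\mu Q=\sum_j(\mu_j-\bar\mu)u_j^2$. Since $\mu_2\geq1$, only indices with $\mu_j\geq1$ contribute, and for these $\frac{(\mu_j-p)^2}{1+\mu_j}\geq\frac{\mu_j}8$. So $0\leq\cE_k(U)-\bar\mu Q\leq8S$, and Step~\ref{step:residual} gives
\begin{equation}
\label{eq:Temple}
 \bigl|\E[\bar\mu Q]-p\bigr|\leq\frac{32p}{k-3}.
\end{equation}
Next, $\frac{(\mu_j-p)^2}{1+\mu_j}\geq\frac12(\bar\mu-p)^2$ for every $j$. This is clear if $\mu_j<1$, since then $\mu_j=\bar\mu$. If $\mu_j\geq1$, the left-hand side is at least $\frac12(1-p)^2$, and $|\bar\mu-p|\leq1-p$. Hence $(\bar\mu-p)^2Q\leq2S$. Distinguishing the cases $Q\geq\frac12$ and $Q<\frac12$, we obtain
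\begin{equation*}
 \E(\bar\mu-p)^2\leq4\,\E S+4\,\E(Q-1)^2\leq\frac{32p}{k-3}.
\end{equation*}
By Step~\ref{step:norm} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cov}
 \bigl|\E[\bar\mu Q]-\E\bar\mu\bigr|=\bigl|\E[(\bar\mu-p)(Q-1)]\bigr|\leq\frac{12p}{k-3}.
\end{equation}
Finally, \eqref{eq:mu_p} and \eqref{eq:rough} give $0\leq\E\,\bar p(K_\Ga)-\E\bar\mu\leq\frac{4p}{k-2}$. Adding this to \eqref{eq:Temple} and \eqref{eq:cov} proves Theorem~\ref{thm:sections}.
\end{proof}

\section{Proof of Theorem~\ref{thm:Weyl}}

Fix $k\geq4$ and put $n=k-1$. In this section constants may depend on $k$, but not on $W$, and $|Z|$ is the Lebesgue measure of a set $Z$. Take a Poisson process of points $(t,g)\in\R\times\R^n$ with intensity $(2\pi)^{-1/2}dt\,\ga_n(dg)$. The hyperplanes $\{y:t+\langle g,y\rangle=0\}$ form a stationary isotropic Poisson tessellation of $\R^n$. Its cell $Z_n$ containing the origin is almost surely a bounded polytope with $0$ in its interior. For a convex body $Z\subset\R^n$, let $\mathcal C(Z)$ be its Newtonian capacity, the infimum of $\int|\nabla h|^2$ over all $h\in C_c^\infty(\R^n)$ equal to $1$ near $Z$. We shall prove the theorem with
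\begin{equation}
\label{eq:kappa}
 \kappa=\lim_{n\to\infty}\kappa_n,\qquad\kappa_n=\frac1{n-1}\,\E\,\frac{\mathcal C(Z_n)}{|Z_n|}.
\end{equation}

\subsection{Reduction to a random cell}

Choose a unit normal $\al$ to each of the $N$ mirrors of $W$. We use the following consequences of the classification of Weyl groups \cite{Hu}.
\begin{itemize}
\item The scalar products of the normals lie in a fixed finite set.
\item Each normal is orthogonal to all but $O(\sqrt N)$ of the others.
\item The rank $\ell$ satisfies $N\leq2\ell^2$ and $|W|\geq2^\ell$. In particular, $N^2/|W|\to0$.
\end{itemize}
Write $\Ga^{\mathsf T}\al=(\xi_\al,g_\al)\in\R\times\R^n$. This vector has law $\ga_k$, and the families $(\xi_\al)$ and $(g_\al)$ are independent. For $j\leq3$ linearly independent normals, the first property bounds the joint density of the $\xi_{\al_i}$. Hence
\begin{equation}
\label{eq:joint}
 \PP\bigl(|\xi_{\al_i}|\leq s_i|g_{\al_i}|\text{ for all }i\leq j\bigr)\leq Cs_1\cdots s_j.
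\end{equation}

Let $D\subset\R^k$ be the closed cell containing $e_1$ in the arrangement of the hyperplanes $(\Ga^{\mathsf T}\al)^\perp$. It is the section of the chamber which contains $\Ga e_1$. The walls of $K$ have linearly independent normals, so their images under $\Ga^{\mathsf T}$ are almost surely in general position. Thus $K_\Ga$ either equals $\{0\}$ or has non-empty interior. By rotation invariance in $\R^k$,
\begin{equation*}
 \E\,\bar p(K_\Ga)=\E\Bigl[\frac{\bar p(K_\Ga)}{\ga_k(K_\Ga)}\,\mathbf 1_{\{\Ga e_1\in K\}}\Bigr].
\end{equation*}
Summing over the $|W|$ congruent chambers, we get
\begin{equation}
\label{eq:Palm}
 \frac{|W|}{N^2}\,\E\,\bar p(K_\Ga)=\E X_W,\qquad X_W=\frac{\bar p(D)}{N^2\,\ga_k(D)}.
\end{equation}

\subsection{Passage to the limit}
\setcounter{step}{0}

\begin{step}
As $N\to\infty$, $X_W$ converges in law to $\frac{\mathcal C(Z_n)}{(n-1)|Z_n|}$.
\end{step}

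\begin{proof}
The set $Y=\{y\in\R^n:(1,y/N)\in D\}$ is the cell of the origin for the hyperplanes $\{N\xi_\al+\langle g_\al,y\rangle=0\}$. Such a hyperplane meets $R\B$ exactly when $(N\xi_\al,g_\al)$ lies in $\{(t,g):|t|\leq R|g|\}$. Fix a Borel subset $\Lambda$ of this region, and let $I_\al$ be the indicator of $(N\xi_\al,g_\al)\in\Lambda$. The mean of $\sum_\al I_\al$ converges to the mass of $\Lambda$ for the Poisson intensity.

Each $I_\al$ is independent of the family $(I_\beta)_{\beta\perp\al}$. By the Chen--Stein bound \cite[Thm~1]{AGG}, the total variation distance between $\sum_\al I_\al$ and a Poisson variable with the same mean is at most
\begin{equation*}
 2\sum_\al\sum_{\beta\not\perp\al}\bigl(\E I_\al\,\E I_\beta+\mathbf 1_{\{\beta\neq\al\}}\E[I_\al I_\beta]\bigr).
\end{equation*}
By \eqref{eq:joint}, this is $O(N^{-1/2})$ for fixed $R$. As $\Lambda$ is arbitrary, the hyperplanes meeting $R\B$ converge in law to those of the Poisson tessellation, for every $R$. By Skorokhod's representation theorem we may assume that, almost surely,
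\begin{equation}
\label{eq:sandwich}
 (1-o(1))Z_n\subset Y\subset(1+o(1))Z_n.
\end{equation}
Once $Y$ is bounded, $D$ is the cone generated by $\{1\}\times N^{-1}Y$.

Now let $Z\subset\R^n$ be a convex body with $0$ in its interior, let $D_\epsilon$ be the cone generated by $\{1\}\times\epsilon Z$, and let $\omega_n$ be the volume of $\X^n$. As $\epsilon\to0$,
\begin{equation}
\label{eq:hole}
 \omega_n\,\ga_k(D_\epsilon)\sim\epsilon^n|Z|,\qquad\omega_n\,\la_1(D_\epsilon)\sim\epsilon^{n-2}\,\mathcal C(Z).
\end{equation}
The first relation is immediate. The second is the classical asymptotics for a small hole (see for instance \cite{ChFe}), and we recall the argument. The upper bound comes from the test functions $1-h(y/\epsilon)$ in the chart $y\mapsto(1,y)/|(1,y)|$. For the lower bound, normalize the principal eigenfunction $m$ to have mean $1$. Then $1-m$ has mean zero and equals $1$ on the hole. By the Poincar\'e inequality, its Dirichlet integral for the Riemannian volume is $(1+o(1))\omega_n\la_1$. The Sobolev inequality shows that, after dilation by $1/\epsilon$, these functions have local weak limits along subsequences which belong to $L^{2n/(n-2)}(\R^n)$ and equal $1$ on $Z$. Any such limit has energy at least $\mathcal C(Z)$, and lower semicontinuity gives the bound.

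By \eqref{eq:def_p}, $p(D_\epsilon)\sim\la_1(D_\epsilon)/(n-1)$. Both $p$ and $\ga_k$ increase with the cone, so the step follows from \eqref{eq:sandwich} and \eqref{eq:hole}.
\end{proof}

\begin{step}
If the rank of $W$ is at least $3$, then $\E X_W^{5/4}\leq C$.
\end{step}

\begin{proof}
The distance from $e_1$ to $(\Ga^{\mathsf T}\al)^\perp$ is $d_\al=|\xi_\al|/|\Ga^{\mathsf T}\al|\leq1$. For $j=2,3$, let $\delta_j$ be the least $\delta$ such that $j$ linearly independent normals satisfy $d_\al\leq\delta$. We first show that
\begin{equation}
\label{eq:geom}
 \bar p(D)\leq\frac{C\,\ga_k(D)}{\delta_2\delta_3}.
\end{equation}
Let $G=D\cap(e_1+\delta_3\B)$, and let $D'$ be the cell of $e_1$ for the hyperplanes with $d_\al<\delta_3$. It coincides with $D$ in the interior of $e_1+\delta_3\B$. The normals to these hyperplanes span at most a plane. So the convex cone $D'$ contains a subspace of dimension $k-2$, and hence one half $\Theta$ of a linear hyperplane. At most one hyperplane has $d_\al<\delta_2$, so $D'\cap(e_1+\frac12\delta_2\B)$ contains a ball $B'$ of radius $\delta_2/4$. Then $B'+(\Theta\cap\frac12\delta_3\B)\subset G$, which shows that $|G|\geq c\,\delta_2\delta_3^{k-1}$.

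If $y\in D$ and $|x-y|\leq\delta_3$, then $y+G\subset D\cap(x+e_1+2\delta_3\B)$. Integrating in $x$ gives
\begin{equation*}
 |G|\,\ga_k(D+\delta_3\B)\leq\int_D\ga_k(z-e_1+2\delta_3\B)\,dz\leq C\delta_3^k\int_De^{-|z|^2/4}dz\leq C\delta_3^k\,\ga_k(D).
\end{equation*}
On the other hand, \eqref{eq:cap_p} with the test function $\min(1,\dist(\cdot,D)/\delta_3)$ gives $\bar p(D)\leq4\delta_3^{-2}\ga_k(D+\delta_3\B)$. This proves \eqref{eq:geom}.

Put $a=N\delta_2$ and $b=N\delta_3$, so that $a\leq b$ and $X_W\leq C/(ab)$. Note that $d_\al\leq s\leq\frac12$ implies $|\xi_\al|\leq2s|g_\al|$. Also, a linearly independent pair can be completed to a linearly independent triple by a member of any such triple. A union bound and \eqref{eq:joint} thus give, for $0<s\leq t\leq1$,
\begin{equation*}
 \PP(a\leq s)\leq Cs^2,\qquad\PP(a\leq s,\ b\leq t)\leq Cs^2t.
\end{equation*}
The first inequality bounds the contribution of $\{b>1\}$ to $\E(ab)^{-5/4}$. By the second and a dyadic decomposition, the contribution of $\{b\leq1\}$ is at most
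\begin{equation*}
 C\sum_{i\geq j\geq0}2^{5(i+j)/4}\,2^{-2i-j}<\infty.\qedhere
\end{equation*}
\end{proof}

\begin{step}
End of the proof.
\end{step}

\begin{proof}
The two previous steps show that $0<\kappa_n<\infty$ and that the quantity \eqref{eq:Palm} tends to $\kappa_n$. Since $N^2/|W|\to0$, \eqref{eq:rough} implies $p(K)\to0$. Theorem~\ref{thm:sections} therefore applies for large $N$. Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $|W|\,p(K)/N^2$ along the sequence. For every $n>50$,
\begin{equation*}
 \Bigl(1+\frac{48}{n-2}\Bigr)^{-1}\kappa_n\leq\kappa_-\leq\kappa_+\leq\Bigl(1-\frac{48}{n-2}\Bigr)^{-1}\kappa_n.
\end{equation*}
One value of $n$ shows that $0<\kappa_-\leq\kappa_+<\infty$. Letting $n\to\infty$ shows that $\kappa_-=\kappa_+$ and that $\kappa_n$ converges to this common value. As $\kappa_n$ does not depend on the sequence of groups, Theorem~\ref{thm:Weyl} follows.
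\end{proof}

\end{document}
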